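\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{Wasserstein GAN Finds a Principal Subspace at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cho and Suh showed that Wasserstein GAN (WGAN) with a linear generator performs Principal Component Analysis (PCA) on Gaussian data in the limit of infinitely many samples. We show that the subspace part of this result needs no limit. For every sample size, every minimizer of the expected WGAN loss spans exactly a principal subspace. This holds for any class of generators closed under orthogonal maps, for unimodal elliptical data, and for every transport exponent below two. It fails for every exponent above two. For a linear WGAN trained on one Gaussian data set, we deduce that a number of samples polynomial in the dimension aligns the generator with the principal subspace, with no regularization and no restriction on the Lipschitz discriminator. We also find the limit law of the learned subspace. It converges at rate $n^{-1/2}$, but with a strictly larger variance than empirical PCA. This disproves the finite-sample conjecture of Cho and Suh.
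\end{abstract}

\section{Introduction}
Wasserstein GAN~\cite{WGAN} fits a generator by minimizing the first-order Wasserstein distance to the data. A basic test of this principle is the case of Gaussian data and a linear generator with an $r$-dimensional Gaussian input. Cho and Suh~\cite[Theorem 1]{CS} proved that, given the true data distribution, WGAN returns the $r$-PCA solution. They conjectured that with finitely many samples it returns the empirical $r$-PCA solution.

Their proof couples each data point with its own projection, which is possible because the generator can reproduce the projected distribution exactly. With $n$ samples it cannot. The mismatch decays no faster than $n^{-1/r}$, so treating it as a small error requires a sample size exponential in $r$. What survives of PCA when $n$ is small?

Our main contribution is that the principal subspace survives exactly. Any generator supported on a $k$-dimensional subspace can be rotated into the span of the top $k$ eigenvectors without increasing the expected loss, whatever the numbers of real and fake samples (Theorem~\ref{thm:main}). The theorem of~\cite{CS} follows from the infinite-sample case. The key step is a convex-order inequality for projections of the data \emph{conditioned on its norm}.

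We then turn to WGAN trained on a single data set. A quantitative form of the rotation inequality gives polynomial sample complexity for alignment with the principal subspace (Theorem~\ref{thm:poly}). Finally, we prove a central limit theorem for the learned subspace for all $r<d$, which settles the conjecture of~\cite{CS} in the negative (Theorem~\ref{thm:clt}).

{\bf Related work:} Feizi \emph{et al.}~\cite{LQG} proved the population PCA theorem for the quadratic cost. They exhibited a curse of dimensionality for its empirical version, and removed it by restricting the discriminator to quadratic functions. Reshetova \emph{et al.}~\cite{Ent} removed it by entropic regularization, and showed that the population solution is then soft-thresholded PCA, or PCA after debiasing. Huang \emph{et al.}~\cite{Huang} studied population solutions for non-Gaussian data in one dimension and for sliced distances. The expected finite-sample loss is also known as the minibatch Wasserstein loss~\cite{Fatras}. Its minimizers can be far from the population ones~\cite{Cramer,Fail}; our result identifies a feature that this bias leaves intact. The closest result for nonlinear models is the principal subspace theorem of Tarpey, Li and Flury~\cite{TLF}, on quantizing an elliptical population under the quadratic cost. To our knowledge, no exact finite-sample result of this type was known for the first-order cost.

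\section{GAN Setting}
The real samples $Y_1,\dots,Y_n\in\R^d$ are i.i.d. copies of $Y\sim\PP_Y$, which has density
\[
p(y)=\phi(y^TK^{-1}y),\qquad \phi\text{ continuous and strictly decreasing on }[0,\infty).
\]
This includes $\cN(0,K)$ and multivariate Student distributions. We work in an eigenbasis, so that $K=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$.

Let $E_j=\mathrm{span}(e_1,\dots,e_j)$. We write $\Pi_S$ for the orthogonal projector onto $S$, and put $\Pi_S^\perp=I-\Pi_S$ and $\Pi_j=\Pi_{E_j}$. A \emph{frame} is a matrix $U\in\R^{d\times k}$ with $U^TU=I$. A $k$-dimensional subspace is \emph{principal} if it is spanned by eigenvectors for the $k$ largest eigenvalues. By Ky Fan's principle, $\tr(U^TKU)\le\lambda_1+\dots+\lambda_k$, with equality exactly when $\range(U)$ is principal.

For $q>0$, let $T_q(\nu',\nu)$ be the minimum of $\E\|Y'-\tilde Y\|^q$ over couplings of $Y'\sim\nu'$ and $\tilde Y\sim\nu$. WGAN uses $W=T_1$. All distributions are assumed to have a finite $q$th moment. Let $\PP_n$ be the empirical distribution of the real samples, and let $\nu_m$ be that of $m$ independent fake samples from a generated distribution $\nu$. The expected loss is
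\[
\cL_{n,m}(\nu)=\E\,T_q(\PP_n,\nu_m),\qquad n,m\in\{1,2,\dots,\infty\},
\]
where $\PP_\infty=\PP_Y$ and $\nu_\infty=\nu$. For a distribution $\mu$ on $\R^k$, we write $U\mu$ for its image under $U$.

We use Alexandrov's theorem~\cite{EG}: a finite convex function has a second-order Taylor expansion almost everywhere. Its Hessian $\nabla^2f$ is positive semidefinite, locally integrable, and the a.e. limit of the Hessians of the mollifications of $f$.

\section{Wasserstein GAN at Any Sample Size}
\begin{theorem}\label{thm:main}
Let $0<q\le2$ and $1\le k<d$. For every frame $U\in\R^{d\times k}$ there is a frame $V$ with range $E_k$ such that
\begin{equation}\label{eq:main}
\cL_{n,m}(V\mu)\le\cL_{n,m}(U\mu)
\end{equation}
for all $n,m\in\{1,2,\dots,\infty\}$ and all distributions $\mu$ on $\R^k$. The inequality is strict if $q<2$, the support of $\mu$ spans $\R^k$, and $\range(U)$ is not principal.

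Consequently, if $q<2$ and $\nu$ minimizes $\cL_{n,m}$ over any class of distributions closed under orthogonal maps, then the support of $\nu$ spans a principal subspace.
\end{theorem}

\begin{proof}
There are two parts:
\begin{itemize}
\item[(a)] On each sphere, $V^TY$ dominates $U^TY$ in the convex order.
\item[(b)] When the norm of a sample is fixed, the transport loss is concave in the projection of that sample.
\end{itemize}

For (a), let $f$ be a finite convex function on the open ball of radius $R$ in $\R^k$, and let $\sigma$ be surface measure. Put
\[
A_f(U)=\int_{\|y\|=R}f(U^Ty)\,p(y)\,d\sigma(y)\in(-\infty,\infty].
\]
This is well defined because $\|U^Ty\|<R$ for $\sigma$-a.e. $y$, and $f$ has an affine minorant.

\begin{lemma}\label{lem:cx}
For every frame $U$ there is a frame $V$ with range $E_k$ such that $A_f(V)\ge A_f(U)$ for all $R$ and $f$. If $\range(U)$ is not principal, there is also a vector $b\ne0$, independent of $R$ and $f$, such that $A_f(V)=A_f(U)<\infty$ implies $b^T(\nabla^2f)b=0$ a.e.
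\end{lemma}
\begin{proof}
See Section~\ref{sec:cx}.
\end{proof}

For (b), we describe a sample by $Z^U=(\|Y\|^2,U^TY)$. The law of $Z^U$ is equivalent to Lebesgue measure on $\{z=(s,w):s>\|w\|^2\}$. On this set define
\[
h(z,x)=(s-2w^Tx+\|x\|^2)^{q/2},\qquad\text{so that}\qquad h(Z^U,x)=\|Y-Ux\|^q.
\]
Call $\Psi(z)$ a \emph{potential} if it is an infimum of functions of the form $\int h(z,x)\,d\alpha(x)+\text{const}$, with $\alpha$ a probability measure. Since $q\le2$, a potential is concave in $w$.

Suppose that $\Psi(Z^V)$ is integrable. For a.e. $s$, the function $\Psi(s,\cdot)$ is finite a.e., hence by concavity finite on the whole open ball. We apply Lemma~\ref{lem:cx} to $f=-\Psi(R^2,\cdot)$ and integrate over $R$:
\begin{equation}\label{eq:pot}
\E\Psi(Z^V)\le\E\Psi(Z^U).
\end{equation}
If $\alpha$ attains the infimum at $z$, the corresponding smooth function touches $\Psi$ from above at $z$. Hence, for a.e. $z$ and every such $\alpha$,
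\begin{equation}\label{eq:hess}
H(z):=-\nabla_w^2\Psi(z)\succeq q(2-q)\int\frac{xx^T}{(s-2w^Tx+\|x\|^2)^{2-q/2}}\,d\alpha(x).
\end{equation}
When $q<2$ and $\range(U)$ is not principal, Lemma~\ref{lem:cx} and \eqref{eq:hess} therefore give
\begin{equation}\label{eq:strict}
\text{equality in \eqref{eq:pot}}\ \Longrightarrow\ \text{for a.e. $z$, every attaining $\alpha$ has }\alpha(b^\perp)=1.
\end{equation}
We now prove \eqref{eq:main}. We also show that, under these two conditions, equality forces $\mu(b^\perp)=1$.

\emph{Case $n<\infty$, $m=\infty$.} We have $\cL_{n,\infty}(U\mu)=\E F(Z_1^U,\dots,Z_n^U)$, where
\begin{equation}\label{eq:F}
F(z_1,\dots,z_n)=\min\Big\{\frac1n\sum_{i}\int h(z_i,x)\,d\alpha_i(x):\ \frac1n\sum_i\alpha_i=\mu\Big\}
\end{equation}
and the $\alpha_i$ are probability measures. The feasible set does not depend on the $z_i$. So $nF$ is a finite, integrable potential in each $z_i$ when the others are fixed. By independence and \eqref{eq:pot}, we may replace $Z_i^U$ by $Z_i^V$ for $i=1,\dots,n$ in turn without increasing $\E F$. This proves \eqref{eq:main}.

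Suppose that equality holds. Then \eqref{eq:strict} applies to the last replacement: almost surely, every optimal plan for $(Z_1^V,\dots,Z_n^V)$ has $\alpha_n(b^\perp)=1$. By exchangeability the same holds for every $\alpha_i$, so $\mu(b^\perp)=1$.

\emph{Case $n=m=\infty$.} The cost $h$ is continuous, nonnegative, and at most $2s^{q/2}+2\|x\|^q$. Kantorovich duality~\cite[Theorem 5.10]{Villani} thus provides $g\in L^1(\mu)$, possibly $-\infty$ on a null set, with the following properties. The potential $\Psi(z)=\inf_x\{h(z,x)-g(x)\}$ makes $\Psi(Z^V)$ integrable. Under an optimal coupling of $Z^V$ and $\mu$, the infimum is almost surely attained at the coupled point. By \eqref{eq:pot} and weak duality,
\[
T_q(\PP_Y,V\mu)=\E\Psi(Z^V)+\int g\,d\mu\le\E\Psi(Z^U)+\int g\,d\mu\le T_q(\PP_Y,U\mu).
\]
In case of equality, \eqref{eq:strict} with $\alpha=\delta_x$ gives $\mu(b^\perp)=1$.

\emph{Case $m<\infty$.} We condition on the fake samples and apply the previous cases to $\mu_m$. If $\mu(b^\perp)<1$, then $\mu_m(b^\perp)<1$ with positive probability, which gives strictness.

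For the last assertion, write $\nu=U\mu$, where $\range(U)$ is the span of the support of $\nu$; the spans $\{0\}$ and $\R^d$ are trivially principal. Then $V\mu$ is an orthogonal image of $\nu$, so it belongs to the class. Its loss is strictly smaller unless $\range(U)$ is principal.
\end{proof}

\emph{Remark 1 (linear generators):} Take $q=1$, Gaussian data, and generators $GX$ with $G\in\R^{d\times r}$ and $X\sim\cN(0,I_r)$. For all $n$ and $m$, the range of every optimal $G$ is principal.

For $n=m=\infty$, enlarge this range to an $r$-dimensional principal subspace $S$. By Pythagoras, as in~\cite[Lemma 1]{CS}, the loss is at least $\E\|\Pi_S^\perp Y\|$, with equality exactly when $GX$ has the law of $\Pi_SY$. This recovers~\cite[Theorem 1]{CS}.

For $2\le n<\infty=m$ and $d\ge2$, the optimum is not $G=0$. Indeed, the numbers $a_i=e_1^TY_i/\|Y_i\|$ are a.s. distinct. Couple a uniform index $i$ with $X$ so that $a_i$ increases with $e_1^TX$. The cost of $G=te_1e_1^T$ then has derivative $-\E[a_i\,e_1^TX]<0$ at $t=0$. In particular, if $r=1$ and $\lambda_1>\lambda_2$, batches of two real samples already select exactly the first principal axis.

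\emph{Remark 2 (nonlinear generators):} The theorem covers every network whose last layer is an unconstrained linear map, with any latent distribution. Applied to distributions with at most $N$ atoms, it extends the principal subspace theorem for principal points~\cite{TLF} to $N$-medians of unimodal elliptical data.

\emph{Remark 3 (the exponent is sharp):} Let $q>2$, $\lambda_1>\lambda_d$, $U=e_d$ and $\mu=\delta_1$. The two candidates $V=\pm e_1$ have equal loss. Lemma~\ref{lem:cx} with $f(w)=(R^2+1-2w)^{q/2}$ gives $\E\|Y-e_1\|^q>\E\|Y-e_d\|^q$. So \eqref{eq:main} fails for all $n$ and $m$.

\subsection{Proof of Lemma~\ref{lem:cx}}\label{sec:cx}
\emph{A monotone path.} Starting from $U_0=U$, solve
\begin{equation}\label{eq:flow}
\dot U_t=N_tU_t,\qquad N_t\text{ lower triangular},\quad N_t+N_t^T=I-U_tU_t^T.
\end{equation}
Triangular truncation is a familiar device in PCA learning rules~\cite{Sanger}. Put $M_j(t)=U_t^T\Pi_jU_t$. Lower triangularity gives $\Pi_jN_t=\Pi_jN_t\Pi_j$, so
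\[
\dot M_j=U_t^T\Pi_j(N_t+N_t^T)\Pi_jU_t=M_j-M_j^2 .
\]
Since $M_d(0)=I$, we get $M_d\equiv I$. Thus $U_t$ remains a frame and exists for all $t\ge0$. Also $0\preceq M_j\preceq I$, so $\dot M_j\succeq0$ for every $j$.

Call $U$ \emph{generic} if $M_k(0)$ is invertible. Generic frames are dense. For them $M_k(t)\to I$, because its eigenvalues are positive and solve $\dot x=x-x^2$.

\emph{Integration by parts.} We use an identity of Stein type. On the ball $B_R\subset\R^d$ define
\[
\tau_j(y)=\phi\big(y^TK^{-1}y+(R^2-\|y\|^2)/\lambda_j\big).
\]
This function does not depend on the $j$th coordinate $y_j$, and it equals $p$ on the sphere. Integrating along lines parallel to $e_j$ gives, for smooth $g$,
\begin{equation}\label{eq:stein}
\int_{\|y\|=R}y_j\,g\,p\,d\sigma=R\int_{B_R}\tau_j\,\partial_jg\,dy .
\end{equation}
Moreover $\tau_j\ge\tau_{j+1}$, with strict inequality inside the ball if $\lambda_j>\lambda_{j+1}$. Write
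\[
\tau=\mathrm{diag}(\tau_1,\dots,\tau_d)=\tau_dI+\sum_{j<d}(\tau_j-\tau_{j+1})\Pi_j.
\]
For $f$ smooth on $\R^k$, apply \eqref{eq:stein} to the coordinates of $\dot U_t\nabla f(U_t^Ty)$:
\begin{align*}
\frac{d}{dt}A_f(U_t)&=R\int_{B_R}\tr\big[U_t^T\tau\,\dot U_t\,\nabla^2f(U_t^Ty)\big]dy\\
&\overset{(a)}{=}\frac R2\sum_{j<d}\int_{B_R}(\tau_j-\tau_{j+1})\tr\big[\dot M_j\nabla^2f(U_t^Ty)\big]dy,
\end{align*}
where $(a)$ holds because the symmetric part of $U_t^T\Pi_j\dot U_t$ is $\dot M_j/2$, and $\dot M_d=0$. For convex $f$ every integrand is nonnegative.

It follows that, for every finite convex $f$ on the open ball and all $t_0<t_1$,
\begin{equation}\label{eq:gain}
A_f(U_{t_1})\ge A_f(U_{t_0})+\frac R2\sum_{j<d}\int_{t_0}^{t_1}\!\!\int_{B_R}(\tau_j-\tau_{j+1})\tr\big[\dot M_j\nabla^2f(U_t^Ty)\big]dy\,dt .
\end{equation}
For Lipschitz convex $f$ on $\R^k$, this follows by mollification and Fatou's lemma. In general, use $f_l(w)=\inf_v\{f(v)+l\|w-v\|\}$. These functions are Lipschitz and convex on $\R^k$, increase with $l$, and eventually agree with $f$ on each compact subset of the open ball. Monotone convergence applies to the terms $A_{f_l}$, and Fatou's lemma to the remainder.

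\emph{Passing to the endpoint.} Let $\omega_j(a)=\min_{\|y\|=a}(\tau_j-\tau_{j+1})(y)\ge0$. For generic $U$, let $V$ be a limit point of $U_t$ as $t\to\infty$. Then $\range(V)=E_k$ and
\[
\Gamma_j:=V^T\Pi_jV-U^T\Pi_jU\succeq0 .
\]
Let $f$ be Lipschitz and convex on $\R^k$. By rotation invariance, the finite matrix $\int_{B_R}\omega_j(\|y\|)\nabla^2f(U^Ty)\,dy$ is the same for all frames $U$. So \eqref{eq:gain} yields
\begin{equation}\label{eq:end}
A_f(V)\ge A_f(U)+\frac R2\sum_{j<d}\int_{B_R}\omega_j(\|y\|)\tr\big[\Gamma_j\nabla^2f(V^Ty)\big]dy .
\end{equation}
For arbitrary $U$, approximate it by generic frames and let $V$ be a limit point of their endpoints. Both $\Gamma_j\succeq0$ and \eqref{eq:end} pass to the limit. The functions $f_l$ then extend \eqref{eq:end} to all convex $f$. This proves the inequality.

If $\range(U)$ is not principal, then
\[
\sum_{j<d}(\lambda_j-\lambda_{j+1})\tr\Gamma_j=\tr(V^TKV)-\tr(U^TKU)>0.
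\]
So some $j$ has $\lambda_j>\lambda_{j+1}$ and $\Gamma_j\succeq bb^T$ with $b\ne0$. For this $j$ we have $\omega_j>0$ on $[0,R)$, and \eqref{eq:end} gives the equality statement. \qed

\section{Wasserstein GAN on a Single Data Set}
From now on we work in the setting of~\cite{CS}: $q=1$, $Y\sim\cN(0,K)$ and $X\sim\cN(0,I_r)$. We assume $1\le r<d$ and $\lambda_r>\lambda_{r+1}$. Let
\[
L_n(G)=W(\PP_n,\PP_{GX}),\qquad \bar L_n(G)=\E L_n(G)=\cL_{n,\infty}(\PP_{GX}),
\]
and let $\hat G$ be any minimizer of $L_n$ over $\R^{d\times r}$. Both losses are $1$-Lipschitz in the Frobenius norm. In this section $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:poly}
Normalize $\lambda_1=1$, let $0<\delta<1$, and put
\[
D=\tr K\le d,\qquad \gamma=\lambda_{r+1}\Big(1-\frac{\lambda_{r+1}}{\lambda_r}\Big),\qquad
\varepsilon=\sqrt{\frac{dr\log(dn)+\log(2/\delta)}{n}} .
\]
If $\varepsilon\le c/\sqrt D$, then with probability at least $1-\delta$ every minimizer satisfies
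\[
\|(I-\Pi_r)\hat G\|_F^2\le \frac{CD^{3/2}\varepsilon}{\gamma}\qquad\text{and}\qquad\|\hat G\|_F^2\ge\frac1{16D}.
\]
In particular, the fraction of the generated variance outside the $r$-PCA subspace is at most $CD^{5/2}\varepsilon/\gamma$.
\end{theorem}

\begin{proof}
We compare $L_n$ with its expectation, and never with the population loss. The following quantitative form of Theorem~\ref{thm:main} makes this sufficient.

\begin{lemma}\label{lem:growth}
For every $n<\infty$ and every $G$,
\[
\bar L_n(G)-\inf\bar L_n\ge\frac{c\,\gamma\,\|(I-\Pi_r)G\|_F^2}{(D+\|G\|_F^2)^{3/2}} .
\]
\end{lemma}
\begin{proof}
See Section~\ref{sec:growth}.
\end{proof}

For fixed $G$, the loss $L_n(G)$ is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vector $(K^{-1/2}Y_i)_{i\le n}$. Gaussian concentration gives $\Pr(|L_n(G)-\bar L_n(G)|>t)\le2e^{-nt^2/2}$. The ball $\mathcal B=\{\|G\|_F\le7\sqrt D\}$ has an $n^{-1/2}$-net of size at most $(1+14\sqrt{Dn})^{dr}$. So, with probability at least $1-\delta$,
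\begin{equation}\label{eq:unif}
\sup_{\mathcal B}|L_n-\bar L_n|\le C\varepsilon .
\end{equation}
On this event $L_n(0)\le2\sqrt D$.

H\"older's inequality and $\E\|GX\|^4\le3\|G\|_F^4$ give $\E\|GX\|\ge\|G\|_F/\sqrt3$. By the triangle inequality, $L_n(G)\ge\|G\|_F/\sqrt3-L_n(0)$, and likewise for $\bar L_n$. Hence minimizers of both losses exist and lie in $\mathcal B$. Now \eqref{eq:unif} gives $\bar L_n(\hat G)-\inf\bar L_n\le C\varepsilon$, and Lemma~\ref{lem:growth} proves the first bound.

For the second bound, let $G_1=e_1e_1^T\in\R^{d\times r}$. In one dimension, the expected distance between $\cN(0,1)$ and its empirical distribution is at most $n^{-1/2}\int\sqrt{\Phi(1-\Phi)}$, where $\Phi$ is the normal distribution function. So $\bar L_n(G_1)\le\E\|Y-\Pi_1Y\|+Cn^{-1/2}$. By Cauchy--Schwarz,
\[
\E\|Y\|-\E\|Y-\Pi_1Y\|\ge\E\frac{\|\Pi_1Y\|^2}{2\|Y\|}\ge\frac{(\E\|\Pi_1Y\|)^2}{2\,\E\|Y\|}\ge\frac1{\pi\sqrt D}.
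\]
Therefore $\|\hat G\|_F\ge L_n(0)-L_n(\hat G)\ge L_n(0)-L_n(G_1)\ge\frac1{\pi\sqrt D}-C\varepsilon\ge\frac1{4\sqrt D}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{sec:growth}
Write $\PP_{GX}=U\mu$ with a frame $U\in\R^{d\times r}$ and $\mu=\cN(0,\Sigma)$. Put $B=D+\tr\Sigma=D+\|G\|_F^2$. By continuity we may assume that $U$ is generic. Follow the path \eqref{eq:flow} up to a time $T$, and divide $[0,T]$ into short intervals. On each interval $[t_0,t_1]$, replace $Z_i^{U_{t_0}}$ by $Z_i^{U_{t_1}}$ in \eqref{eq:F} for $i=1,\dots,n$ in turn.

For Gaussian data, $\tau_j(y)=p(y)e^{-u/\lambda_j}$ with $u=(R^2-\|y\|^2)/2$. Keep only the term $j=r$ in \eqref{eq:gain} and integrate over $R$, using $du=R\,dR$. The $i$th replacement then lowers $\E F$ by at least
\begin{equation}\label{eq:step}
\frac1{2n}\int_{t_0}^{t_1}\!\!\int_0^\infty\big(e^{-u/\lambda_r}-e^{-u/\lambda_{r+1}}\big)\,
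\E\tr\big[\dot M_r(t)\,H(\|Y_i\|^2+2u,\,U_t^TY_i)\big]\,du\,dt .
\end{equation}
Here $H=-\nabla^2_{w_i}(nF)$, and each of the other arguments of $F$ is at time $t_0$ or $t_1$.

We claim that there is a universal $c_0>0$ such that, for $u\le c_0\lambda_{r+1}$ and a fine enough partition,
\begin{equation}\label{eq:claim}
\E\tr[\dot M_r(t)H]\ge cB^{-3/2}\tr[\dot M_r(t)\Sigma].
\end{equation}
The weight in \eqref{eq:step} is at least $u(\lambda_{r+1}^{-1}-\lambda_r^{-1})e^{-u/\lambda_{r+1}}$, so its integral over this range of $u$ is at least $c\gamma$. Summing over all replacements gives
\[
\bar L_n(G)-\inf\bar L_n\ge c\gamma B^{-3/2}\tr[(M_r(T)-M_r(0))\Sigma].
\]
As $T\to\infty$, the trace tends to $\|(I-\Pi_r)G\|_F^2$. This proves the lemma, given the claim.

\emph{Proof of \eqref{eq:claim}:} Select an optimal plan in \eqref{eq:F} measurably. By averaging over permutations, we may take the selection to be permutation equivariant. Given $(z_1,\dots,z_n)$, draw $\xi\sim\alpha_i$. Put $\Gamma=\dot M_r(t)$, and consider the event
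\[
\mathcal E=\big\{\xi^T\Gamma\xi\ge\tr(\Gamma\Sigma)/60,\ \ h(z_i,\xi)^2\le8B\big\}.
\]
By \eqref{eq:hess}, the left side of \eqref{eq:claim} is at least $\E[\xi^T\Gamma\xi/h(z_i,\xi)^3]$. So it suffices to show $\Pr(\mathcal E)\ge1/4$.

First suppose that $z_1,\dots,z_n$ are i.i.d. copies of $Z^{U_t}$. Then $\xi\sim\mu$ by equivariance. A nonnegative quadratic form $Q$ in a centered Gaussian vector, with $\E Q=1$, satisfies $\E e^{-aQ}\le(1+2a)^{-1/2}$. Hence $\Pr(Q<1/60)\le e/11<1/4$. Also $\E h(z_i,\xi)^2\le2B$. With Markov's inequality, $\Pr(\mathcal E)\ge1/2$.

It remains to show that the configuration in \eqref{eq:step} is within total variation distance $1/4$ of this i.i.d. configuration. The law of $O^TY$ is continuous in total variation in the orthogonal matrix $O$, so the law of $Z^{U_t}$ is continuous in $t$. As $n$ is fixed, the other $n-1$ arguments contribute at most $1/8$ for a fine partition.

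For the $i$th argument, condition on $U_t^TY$, and let $U_\perp$ be a frame for $\range(U_t)^\perp$. The conditional covariance of $U_\perp^TY$ is $(U_\perp^TK^{-1}U_\perp)^{-1}$. It has an eigenvalue $v\ge\lambda_{r+1}$, because $\range(U_\perp)$ meets $E_{r+1}$ nontrivially. So $\|Y\|^2$ is conditionally $v(a+\zeta)^2$ plus an independent term, with $\zeta\sim\cN(0,1)$ and $a\in\R$.

The density of $(a+\zeta)^2$ is $[\Phi'(\sqrt x-a)+\Phi'(\sqrt x+a)]/(2\sqrt x)$. Uniformly in $a$, its integral over $[0,2\eta]$ is at most $C\sqrt\eta$, and its variation on $[\eta,\infty)$ is at most $C/\sqrt\eta$. A shift by $\eta$ therefore changes it by at most $C\sqrt\eta$ in $L^1$. Taking $\eta=2u/v\le2c_0$, the $i$th argument contributes at most $1/8$ for small $c_0$. \qed

\section{Wasserstein GAN versus Empirical PCA}
We now fix $K$ and $r$, and let $n\to\infty$. Constants may depend on both. An $r$-dimensional subspace near $E_r$ is a graph $\{(w,\Theta w):w\in\R^r\}$. We index the entries of $\Theta$ by $l>r$ and $j\le r$. Write $Y^{(l)}=e_l^TY$ and $\rho=\|Y-\Pi_rY\|$.

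\begin{theorem}\label{thm:clt}
Let $\hat G$ be a measurable minimizer of $L_n$. With probability tending to one, $\range(\hat G)$ is the graph of a matrix $\hat\Theta$. The entries $\sqrt n\,\hat\Theta_{lj}$ converge jointly in distribution to independent centered Gaussians with variances
\[
\kappa_l\,\frac{\lambda_j\lambda_l}{(\lambda_j-\lambda_l)^2},\qquad
\kappa_l=\frac{\lambda_l\,\E[(Y^{(l)})^2/\rho^2]}{\big(\E[(Y^{(l)})^2/\rho]\big)^2}>1 .
\]
The probability that $\range(\hat G)$ equals the empirical $r$-PCA subspace tends to zero.
\end{theorem}

Empirical PCA has the same limit law with $\kappa_l=1$~\cite{Anderson}. For $r=d-1$, the factor is $\kappa_d=\pi/2$.

\begin{proof}
For an $r$-dimensional subspace $S$, put
\[
\rho_S(y)=\|\Pi_S^\perp y\|,\qquad \psi_S(y)=\Pi_S^\perp yy^T\Pi_S/\rho_S(y),
\]
with $\psi_S=0$ on $S$. We write $\PP_nf$ for $\int f\,d\PP_n$. The equation $\PP_n\psi_S=0$ is the stationarity condition of $R_1$-PCA~\cite{Ding}, whose population version was used in~\cite{CS}. There are two parts:
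\begin{itemize}
\item[(a)] The WGAN subspace nearly solves this equation, because the transport error cancels under reflections.
\item[(b)] Linearizing the equation gives the limit law.
\end{itemize}

Let $\epsilon_n=W(\PP_n,\PP_Y)+n^{-7}$. By~\cite[Theorem 1]{FG}, $\E\epsilon_n=O(n^{-a})$ for some $a>0$. The loss $L_n$ is uniformly within $\epsilon_n$ of the population loss. The latter is continuous and coercive, and by Remark~1 its unique optimal covariance is $\Pi_rK$. So $\hat G\hat G^T\to\Pi_rK$ in probability.

With probability tending to one, $\hat G$ thus lies in the compact set of matrices whose $r$ singular values are in $[\sqrt{\lambda_r}/2,2\sqrt{\lambda_1}]$. Fix an $n^{-7}$-net in this set, of size polynomial in $n$. Let $G$ be the net point nearest to $\hat G$, and let $S=\range(G)$ be the graph of $\Theta$. Then $\Theta=\hat\Theta+O(n^{-7})=o_P(1)$. The function $\rho_S$ is $1$-Lipschitz, and $\E\rho\le\E\rho_S(Y)$ by Remark~1. Comparing $G$ with the population optimum gives
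\begin{equation}\label{eq:excess}
L_n(G)\le\E\rho+\epsilon_n\le\PP_n\rho_S+2\epsilon_n .
\end{equation}
Part (a) is the following estimate, which we prove at the end:
\begin{equation}\label{eq:score}
\PP_n\psi_S=o_P(n^{-1/2}+\|\Theta\|).
\end{equation}

For (b), the entries of $\psi_S(y)$ are semialgebraic in $(\Pi_S,y)$ and bounded by $\|y\|$. They therefore form VC-subgraph classes with a square-integrable envelope, and hence Donsker classes. Also $\psi_S\to\psi_{E_r}$ in $L^2(\PP_Y)$ as $S\to E_r$. Asymptotic equicontinuity~\cite[Lemma 19.24]{vdV} gives
\begin{equation}\label{eq:equi}
(\PP_n-\PP_Y)(\psi_S-\psi_{E_r})=o_P(n^{-1/2}).
\end{equation}
For fixed $S$, put $Q=\Pi_S^\perp$. Gaussian regression of $\Pi_SY$ on $QY$ yields
\[
\PP_Y\psi_S=\E\Big[\frac{QYY^TQ}{\|QY\|}\Big](QKQ)^+\,QK\Pi_S ,
\]
where $+$ denotes the pseudoinverse. The first two factors are continuous in $S$ and diagonal at $S=E_r$. The factor $QK\Pi_S$ is $O(\|\Theta\|)$, and its $(l,j)$ entry is $(\lambda_l-\lambda_j)\Theta_{lj}+O(\|\Theta\|^2)$. With $a_l=\E[(Y^{(l)})^2/\rho]$, we obtain
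\[
(\PP_Y\psi_S)_{lj}=-\frac{a_l}{\lambda_l}(\lambda_j-\lambda_l)\Theta_{lj}+o(\|\Theta\|).
\]
Together with \eqref{eq:score} and \eqref{eq:equi}, this gives first $\Theta=O_P(n^{-1/2})$, and then
\begin{equation}\label{eq:lin}
\hat\Theta_{lj}=\frac{\lambda_l}{a_l(\lambda_j-\lambda_l)}\cdot\frac1n\sum_i\frac{Y_i^{(l)}Y_i^{(j)}}{\rho_{E_r}(Y_i)}+o_P(n^{-1/2}).
\end{equation}
By sign symmetry, the summands are centered and are uncorrelated for distinct pairs $(l,j)$. The central limit theorem gives the stated law. The inequality $\kappa_l>1$ is Cauchy--Schwarz, and it is strict because $\rho$ is not constant.

First-order perturbation of the sample covariance shows that the graph matrix of empirical PCA has entries $(\lambda_j-\lambda_l)^{-1}n^{-1}\sum_iY_i^{(l)}Y_i^{(j)}+o_P(n^{-1/2})$. Its difference from \eqref{eq:lin}, multiplied by $\sqrt n$, has a nondegenerate Gaussian limit. This proves the last assertion.

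\emph{Proof of \eqref{eq:score}:} For each net point, select an optimal plan in \eqref{eq:F} as a measurable function of $(\|Y_i\|,\Pi_SY_i)_{i\le n}$. Let $\pi$ be the resulting coupling of $Y'\sim\PP_n$ and $\tilde Y\sim\PP_{GX}$. Put
\[
\Delta=Y'-\tilde Y,\qquad J=\E_\pi\big[\Pi_S^\perp Y'\tilde Y^T/\|\Delta\|\big].
\]

We first show that $J=O(1/n)$. Let $A=\Pi_S^\perp A$ with $\|A\|_F\le1$. The generator $(I+tA)G$ has loss at least $L_n(G)-n^{-7}$. Bound this loss from above using $\pi$ and the inequality
\[
\|\Delta-v\|\le\|\Delta\|-\frac{\Delta^Tv}{\|\Delta\|}+\min\Big\{2\|v\|,\frac{\|v\|^2}{\|\Delta\|}\Big\}.
\]
Taking $t=n^{-6}$ and maximizing over $A$, we get
\[
\|J\|_F\le n^{-1}+\E_\pi\min\big\{2\|\tilde Y\|,\ n^{-6}\|\tilde Y\|^2/\|\Delta\|\big\}.
\]
In some direction $\tilde Y$ has variance at least $\lambda_r/4$. A union bound over the $n$ data points thus gives $\pi(\|\Delta\|\le n^{-3})\le Cn^{-2}$. By Cauchy--Schwarz this event contributes $O(1/n)$, and its complement contributes $O(n^{-3})$.

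Next, write $\rho_i=\rho_S(Y_i)$ and
\[
\PP_n\psi_S-J=\frac1n\sum_iu_ib_i^T,\qquad u_i=\frac{\Pi_S^\perp Y_i}{\rho_i},\quad
b_i=\Pi_SY_i-\E_\pi\Big[\frac{\rho_i\tilde Y}{\|\Delta\|}\,\Big|\,Y'=Y_i\Big].
\]
Let $\chi=\|\Pi_S\Delta\|/\|\Delta\|$. On $\{Y'=Y_i\}$ we have $\tilde Y=\Pi_SY_i-\Pi_S\Delta$ and $0\le1-\rho_i/\|\Delta\|\le\chi$. Hence $\|b_i\|\le2\|Y_i\|\,\E_\pi[\chi\mid Y'=Y_i]$. Also $\chi^2\le\min\{1,\,2(\|\Delta\|-\rho_i)/\rho_i\}$. For any $\eta>0$,
\[
\E_\pi\chi^2\overset{(a)}{\le}\PP_n(\rho_S\le\eta)+\frac{4\epsilon_n}{\eta}
\overset{(b)}{\le}\PP_Y(\rho_S\le2\eta)+\frac{5\epsilon_n}{\eta}\le C\eta+\frac{5\epsilon_n}{\eta},
\]
where $(a)$ follows from \eqref{eq:excess}, and $(b)$ uses a $(1/\eta)$-Lipschitz cutoff. With $\eta=\sqrt{\epsilon_n}$, we find
\[
\beta^2:=\frac1n\sum_i\|b_i\|^2\le C\sqrt{\epsilon_n}\,\max_i\|Y_i\|^2=o_P(1/\log n).
\]

Finally, consider a deterministic net point, and let $O_S=2\Pi_S-I$ be the reflection in its range. Condition on the unordered pairs $\{Y_i,O_SY_i\}$. This fixes the plan and all the $b_i$. The $u_i$ remain independent, and each takes two opposite values. Since $O_{E_r}$ preserves $p$, the conditional mean of $u_i$ has norm
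\[
\frac{|p(Y_i)-p(O_SY_i)|}{p(Y_i)+p(O_SY_i)}\le\frac12\Big|\log\frac{p(Y_i)}{p(O_SY_i)}\Big|\le C\|\Pi_S-\Pi_r\|\,\|Y_i\|^2 .
\]
Apply Hoeffding's inequality to each matrix entry, and take a union bound over the net. With probability tending to one, all net points simultaneously satisfy
\[
\Big\|\frac1n\sum_iu_ib_i^T\Big\|_F\le C\beta\Big(\sqrt{\frac{\log n}n}+\|\Pi_S-\Pi_r\|\Big(\frac1n\sum_i\|Y_i\|^4\Big)^{1/2}\Big),
\]
each with its own value of $\beta$. At the net point nearest to $\hat G$, the right side is $o_P(n^{-1/2}+\|\Theta\|)$. This proves \eqref{eq:score}.
\end{proof}

\section{Discussion}
Theorem~\ref{thm:main} determines the span of an optimal generator, given its dimension. It does not determine that dimension, or the covariance within the span. These can differ from $r$-PCA at finite $n$: for $n=1$ and $q=1$, Jensen's inequality shows that $G=0$ is an optimal linear generator. We have not optimized the polynomial in Theorem~\ref{thm:poly}, and Theorem~\ref{thm:clt} shows that its dependence on $n$ is not sharp for fixed $K$. All our results concern global minimizers of exact transport losses, so they do not address training dynamics or neural-net discriminators.

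\section{Conclusion}
Minimizers of the expected WGAN loss span a principal subspace at every sample size. On a single Gaussian data set, a linear WGAN aligns with the $r$-PCA subspace after polynomially many samples, and its subspace converges at the parametric rate with an explicit loss of efficiency. Two questions remain: (1) whether an optimal linear generator of the expected loss also shares the individual eigenvectors of $K$; (2) whether a sample size nearly linear in $d$ suffices in Theorem~\ref{thm:poly}.

\end{document}
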